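# When No Penalty Can Replace Calibration: A Sharp Trade-off for Reducing One Selective State Space Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-aware reduction adds a parameter penalty to the task loss so that the trained weights can later be reduced without calibration data. We determine what the best penalty can achieve on an explicit random family of regression tasks. The model is one Mamba selective state-space layer of large width $D$ with a fixed scalar readout. Training returns a global minimizer of the population squared loss plus a penalty, and neither the penalty nor the tie-breaking rule depends on the sampled task. For any fixed target that lowers the state order or the step-size rank, we construct tasks that the full layer fits exactly and a one-state layer fits to root-mean-square error at most $\varepsilon$. Here $\varepsilon$ is small, and may be exponentially small in $D$. For any fixed $\gamma>0$, the family can be chosen so that, with high probability, the errors of the trained and reduced layers satisfy
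$$e_{\rm full}/\varepsilon+e_{\rm reduced}/g\ \ge\ 1-\gamma,$$
where $g$ is bounded below independently of $D$. The penalty may be nonconvex, discontinuous, or random, and the reduction map is arbitrary. Every point of this trade-off is attained up to $\gamma$. The bound survives $(2-\gamma)D/\log_2D$ unlabeled calibration sequences. For $\varepsilon\le1/D$, using $(2+\gamma)D/\log_2D$ sequences gives errors $0$ and at most $\varepsilon$ with no penalty.

## 1 Introduction

The cost of a Mamba selective state-space model (SSM) grows with its state order $N$ and with the rank $R$ of its step-size map (Gu & Dao, 2024). Anonymous (2026) proposes to reduce both after a single regularized training run. A worst-case output-error bound suggests a penalty on the parameters. The trained layer is then reduced by state selection and truncated SVD, without access to data.

The experiments in that work leave three gaps. Models trained directly at the target size, called Direct-small, are competitive with or better than the reduced models. A calibration-based method gives lower perplexity on language modeling. Stronger regularization concentrates the weights but harms the full model. It is natural to ask whether a better penalty, combined with a better reduction rule, could close these gaps.

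The answer is not immediate, because penalized training does record information about the input distribution. Ridge regression, for example, shrinks each direction according to its variance. A discontinuous or randomized penalty could store further information in the low-order digits of the weights. A lower bound has to control all such encodings at once.

We prove such a bound for one selective SSM layer with a fixed scalar readout, trained to a global minimum of the penalized population squared loss. In our tasks, a feature that needs the full dimensions is almost a linear combination of many inexpensive features. A small model can exploit this relation. A checkpoint that fits much better than the small model does not reveal it.

In this setting, we make three contributions:

- We prove a trade-off between fit and compressibility that holds, on our task family, for every task-independent penalty and every reduction map. It applies even when only one state or one unit of rank is removed (Theorem 1 and Proposition 2).
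- We show that the trade-off is sharp on this family. We also find, to leading order, the number of calibration sequences needed to escape it. No penalty lowers that number (Theorems 1 and 2).
- We extend the lower bound to penalties tuned over a finite list and to guarantees for approximate minimizers. This covers the objective of Anonymous (2026) on a single layer (Corollary 1).

## 2 Related Work

### 2.1 Reduction of Deep SSMs

Forgione et al. (2024) and Schwerdtner et al. (2025) regularize time-invariant SSMs to make them reducible. Anonymous (2026) develops this approach for both dimensions of a selective SSM. Humphries & Midgley (2026) give a length-independent perturbation bound for a selective cell. GHOST instead scores states on calibration inputs, and its authors report that weight magnitudes predict state usage poorly (Menezes & Kyrillidis, 2026). Using data to compensate for a removed parameter goes back at least to Hassibi & Stork (1992). These works analyze particular methods, whereas our bound ranges over all parameter penalties.

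### 2.2 Lower Bounds for Pruning and Penalized Estimation

Kumar et al. (2024) study information barriers to pruning at initialization. Zhang (2026) constructs pairs of instances that specified pruning statistics cannot distinguish. In our problem, the designer also chooses the penalty and hence controls what is observed. Lower bounds for sparse and high-dimensional regression are known for coordinate-separable penalties (Zhang et al., 2015) and for symmetric convex penalties (Celentano & Montanari, 2019). They concern estimation from noisy samples. We know of no earlier bound on subsequent reduction that allows arbitrary penalties.

Two parts of our proof adapt known ideas. First, we complete a design to a diagonal one by adding observations labeled by the fitted model. This device appears in Healy & Westmacott (1956) and Xiong et al. (2016), and Becker & Fadili (2012) use a related identity for rank-one changes of metric. We use it to bound the information in a minimizer. Second, the calibration threshold is the coin-weighing threshold of Erdős & Rényi (1963), and Lemma 3 follows the all-or-nothing arguments of Reeves et al. (2019) and Niles-Weed & Zadik (2021). The new point is that a well-fitting checkpoint does not move this threshold.

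## 3 Preliminaries

We use the Mamba-1 parameterization. For inputs $x_1,\dots,x_L\in\mathbb R^D$, let
$$B_t=W_Bx_t,\qquad C_t=W_Cx_t,\qquad \Delta_t=\operatorname{softplus}(M_\Delta x_t+b_\Delta).$$
Here $W_B,W_C\in\mathbb R^{N\times D}$, and $M_\Delta=W_\Delta W_\rho$ has inner dimension $R$. Channel $d$ has a diagonal state matrix $A_d$ with entries $a_{d,n}<0$. From a zero initial state, its last output is
$$y_{L,d}=D_d^{\rm skip}x_{L,d}+\sum_{t=1}^L x_{t,d}\,\Delta_{t,d}\,C_L^\top\exp\Big(A_d\sum_{j=t+1}^L\Delta_{j,d}\Big)B_t. \tag{1}$$

Let $\Theta_{N,R}$ be the set of all such layers, with $N\ge1$, $R\ge0$, and no bound on the weights. Smaller layers embed in larger ones by padding. The prediction $f_\theta(x)$ is the sum of $y_{L,d}$ over a fixed set of *read* channels. A task is a distribution of pairs $(x,Y)$, and
$$\operatorname{err}(\theta):=\big(\mathbb E(f_\theta(x)-Y)^2\big)^{1/2}.$$

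A **pipeline** with target dimensions $(r_N,r_R)$ consists of:

1. a penalty $\Omega:\Theta_{N,R}\to\mathbb R\cup\{+\infty\}$ that is not identically infinite;
2. a total order on $\Theta_{N,R}$, used to break ties;
3. a reduction map $\operatorname{Red}$ with values in $\Theta_{r_N,r_R}$.

Its checkpoint $\theta^\star$ is the least minimizer, when one exists, of
$$\operatorname{err}(\theta)^2+\Omega(\theta). \tag{2}$$
Its reduced layer is $\widehat\theta=\operatorname{Red}(\theta^\star,X)$, where $X$ consists of $n$ independent unlabeled inputs from the task. The pipeline is calibration-free when $n=0$.

All three components may depend on a shared random seed and on the task family, but not on the sampled task. Some restriction on ties is necessary, since training could otherwise write any message into the scaling symmetry of $W_B$ and $W_C$. We assume that the reduction map, and the least-minimizer maps of the penalized quadratic problems below, are measurable. We impose no continuity or computational constraint.

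## 4 Limits of Penalized Training for Mamba Selective SSMs

We first build inputs on which every layer is affine in a collection of bits. We then define the tasks, state the lower bound, and match it. Appendix A contains the proofs.

### 4.1 Inputs with an Exact Affine Response

A **rule** consists of a bounded random prefix $\pi$ on $D_0$ channels, a sign $\chi=\chi(\pi)\in\{\pm1\}$, and a choice of which of these channels are read. We add $m+1$ read channels with basis vectors $e_1,\dots,e_m,e_*$, so that $D=D_0+m+1$.

For $\sigma\in\{\pm1\}^m$, the input $x(\pi,\sigma)$ consists of the prefix, then $m$ pairs of tokens, and finally $e_*$. Pair $i$ is $(0,e_i)$ if $\sigma_i=1$ and $(e_i,0)$ if $\sigma_i=-1$.

**Proposition 1** (Affine response). *Every layer $\theta$ has a unique representation*
$$f_\theta(x(\pi,\sigma))=F_\theta(\pi)+\langle u_\theta,\sigma\rangle. \tag{3}$$
*For any $c,c'\in\mathbb R$ and $u\in\mathbb R^m$, some layer with the same dimensions has the pair $(cF_\theta+c',u)$ in place of $(F_\theta,u_\theta)$.*

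Equation (3) holds for every step-size map, because the bits change only the order of tokens and diagonal transitions commute.

We say that the rule is *computed* at $(N,R)$ if $F_\theta=\chi$ for some $\theta\in\Theta_{N,R}$. Its **gap** at the target dimensions is
$$g:=\inf_{\theta\in\Theta_{r_N,r_R}}\|F_\theta-\chi\|_{L^2}\in[0,1]. \tag{4}$$

**Proposition 2** (Rules for both dimensions). *The following statements hold for every $m$.*

*(a) A rule with $D_0=1$ is computed at $(N,0)$ and has $g^2\ge\frac12(1-r_N/N)$ for every $r_R$.*

*(b) For $R\ge1$, a rule with $D_0=2R$ is computed at $(1,R)$ and has $g^2\ge\frac12(1-r_R/R)$ for every $r_N$.*

### 4.2 The Task Family

Fix a rule, $m\ge100$, $\varepsilon\in(0,1/2]$, $\gamma\in(0,1)$, and $H>0$. A task is specified by three independent variables:
$$z\sim\operatorname{Unif}\{\pm1\}^m,\qquad s\sim\mathcal N\big(0,\tfrac HmI_m\big),\qquad\alpha\sim\operatorname{Unif}[1-\gamma/3,\,1].$$
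Write $\hat z=z/\sqrt m$. Let $k$ be the largest integer at most $\sqrt{m/2}$ with the same parity as $m$.

To draw an example, independently sample the prefix $\pi$, a sign $\zeta$ with mean $\bar\zeta$, and a uniform vector $\xi\in\{\pm1\}^m$ subject to $\langle z,\xi\rangle=k$. Set
$$\sigma=\zeta\chi\xi,\qquad x=x(\pi,\sigma),\qquad Y=\langle s,\sigma\rangle+\alpha\big(\chi-\ell\langle\hat z,\sigma\rangle\big). \tag{5}$$
The constants $\bar\zeta$ and $\ell\in(0,5]$ depend only on $m$ and $\varepsilon$. Appendix A.3 specifies them so that
$$\|\chi-\ell\langle\hat z,\sigma\rangle\|_{L^2}=\varepsilon. \tag{6}$$

Thus the rule is nearly a linear function of the bits, with hidden coefficients. If the rule is computed at $(N,R)$, Proposition 1 gives a full layer with zero error. It also gives a layer in $\Theta_{1,0}$ that predicts $\langle s,\sigma\rangle$ and has error $\alpha\varepsilon$. Hence the best Direct-small layer has error at most $\varepsilon$ at every target. The labels have root mean square at most $\sqrt2\|s\|+1$, which is at most $2\sqrt H+1$ except with probability exponentially small in $m$.

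### 4.3 The Fit–Compressibility Bound

Let $n_*:=2m/\log_2m$.

**Theorem 1** (Lower bound for every penalty). *For each $\gamma\in(0,1)$ there are $H,c,m_0>0$, depending only on $\gamma$, with the following property. Let $m\ge m_0$, and take a rule that is computed at $(N,R)$ and has gap $g>0$ at $(r_N,r_R)$. Suppose that*
$$0<\varepsilon\le\gamma g/3,\qquad 0\le n\le(1-\gamma)n_*.$$
*For every pipeline, with probability at least $1-\varepsilon^{-2}e^{-cm}$ over the task, the calibration inputs, and the seed, either no checkpoint exists or*
$$\boxed{\ \frac{\operatorname{err}(\theta^\star)}{\varepsilon}+\frac{\operatorname{err}(\widehat\theta)}{g}\ \ge\ 1-\gamma.\ } \tag{7}$$

The two denominators can have very different sizes. Proposition 2 keeps $g$ bounded below as the width grows, while $\varepsilon$ may be as small as $e^{-cm/4}$. A gain of order $\varepsilon$ in the full model then costs an error of order $g$ after reduction. The task distribution is the same for all pipelines.

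The main step in the proof is to show that the checkpoint also solves a reference problem whose covariance does not involve $z$. The reference problem has a different amplitude $\beta$ in place of $\alpha$. The penalty can influence $\beta$, but it cannot concentrate the density of $\beta$ by more than a factor $O(\varepsilon^{-2})$. At each fixed $\beta$, violating (7) requires finding a vector correlated with $z$, which has exponentially small probability.

### 4.4 Matching Constructions

**Theorem 2** (Sharpness). *Take the rule and the task family of Theorem 1.*

*(a) For every $a\in[0,1]$, a deterministic calibration-free pipeline satisfies, on every task in the family,*
$$\operatorname{err}(\theta^\star)\le(a+\gamma)\varepsilon,\qquad \operatorname{err}(\widehat\theta)\le(1-a+\gamma)g.$$

*(b) Suppose also that $\varepsilon\le1/m$ and $n\ge(1+\gamma)n_*$. With $\Omega=0$, every minimizer of (2) has zero error. There is a reduction map that turns any such minimizer into a layer in $\Theta_{1,0}$ with error at most $\varepsilon$, with probability $1-o(1)$ as $m\to\infty$.*

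The penalty in part (a) fixes the coefficient of $\chi$ at $1-a$. On this family, therefore, no penalty does appreciably better than shrinking the feature that will be removed. Part (b) shows that the calibration threshold $n_*$ is exact to leading order. Its reduction map uses exhaustive search, so the threshold is information-theoretic.

## 5 Consequences for Structure-Inducing Training

In practice, penalty coefficients are chosen on validation data, and the objective need not attain its infimum. Theorem 1 extends to both situations.

**Corollary 1** (Tuning and approximate minimization). *Assume the hypotheses of Theorem 1.*

*(a) Suppose that a pipeline is selected from a fixed list of $K$ pipelines, by any procedure with full access to the task. Then the conclusion of Theorem 1 holds with probability at least $1-K\varepsilon^{-2}e^{-cm}$.*

*(b) Fix a penalty that is bounded below, a reduction map, and $\delta>0$. With probability at least $1-\varepsilon^{-2}e^{-cm}$, some $\theta$ within $\delta$ of the infimum of (2) satisfies (7) when used as the checkpoint.*

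The penalty of Anonymous (2026) is a nonnegative function of the parameters. The corollary therefore applies to it on a single layer, for any choice of coefficients. It also applies if the state score or rank surrogate is replaced by any other nonnegative function of the parameters.

For example, suppose that at most half of either dimension is retained, so that Proposition 2 gives $g\ge1/2$. Take $\gamma=1/4$, $\varepsilon=e^{-cm/4}$, and $m$ large. Outside an event of probability $e^{-cm/2}$, a checkpoint with at most half the error of the best Direct-small layer yields a reduced layer with error at least $1/8$. This is exponentially larger than the Direct-small error. The conclusion holds even if the reduction map generates synthetic data from the checkpoint and retrains on it.

## 6 Conclusion

For one selective SSM layer, we constructed tasks on which parameter penalties can only interpolate between training a small model and reducing an unregularized one. On these tasks, enough calibration data removes the trade-off, and penalties do not lower the amount required to leading order.

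The result concerns population squared loss, a fixed scalar readout, and guarantees that follow from minimizing the training objective. It does not cover deep networks, trainable surrounding layers, penalties computed from activations, or information carried by a particular optimization trajectory. The constants are not optimized, the exactly fitting layer may have large weights, and we make no claim that natural data resemble our tasks. Within this setting, a guarantee that beats (7) must either restrict the tasks or obtain information about the inputs from some source other than the penalized minimizer.

# A Proofs

Throughout, $\eta:=\gamma/3$ and $\|w\|_S^2:=w^\top Sw$.

## A.1 Proof of Proposition 1

*Proof.* The $t$th summand of (1) depends only on $x_t$, on $x_L=e_*$, and on the multiset of tokens after position $t$. Swapping the tokens of pair $i$ therefore changes only the summands of that pair. Those summands depend on neither the prefix nor the other bits. This proves (3). The representation is unique because $\sigma$ ranges over the whole cube.

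Multiplying $W_B$ and $D^{\rm skip}$ by $c$ multiplies the prediction by $c$. The skip coefficient of the channel of $e_*$ adds an arbitrary constant.

It remains to set $u$. If $C_L=W_Ce_*=0$, the prediction is constant, and we can make $W_B=0$ and $C_L\ne0$ without changing it. We may thus choose a state $n$ with $C_{L,n}\ne0$. Add $\lambda$ to the entry of $W_B$ in row $n$ and the column of $e_i$. For some $c_i\ne0$ independent of $(\pi,\sigma)$, the prediction changes by
$$\lambda c_i\quad\text{if }\sigma_i=1,\qquad \lambda c_i\,e^{a_{i,n}\operatorname{softplus}(b_{\Delta,i})}\quad\text{if }\sigma_i=-1.$$
The exponential is less than one. Hence $u_i$ can be set freely, while $F$ changes only by a constant, which the skip coefficient removes. □

## A.2 Proof of Proposition 2

*Proof of (a).* Use one read channel and prefixes of length $N+1$. Draw $i$ uniformly from $\{1,\dots,N\}$ and then $j$ uniformly from $\{i-1,i\}$. The prefix is zero except for a single $1$, which is followed by exactly $j$ zeros. Set $\chi=(-1)^j$.

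By (1), a layer of order $r$, with any step-size map, has
$$F_\theta(j)=c_0+\sum_{n=1}^rc_n\lambda_n^j,\qquad\lambda_n\in(0,1).$$
For $r=N$ and $M_\Delta=0$, we can choose distinct $\lambda_n$ and arbitrary $c_n$. The Vandermonde matrix on $1,\lambda_1,\dots,\lambda_N$ is invertible, so the rule is computed.

A sum of at most $r+1$ real exponentials is identically zero or has at most $r$ real zeros, by induction with Rolle's theorem. Thus $F_\theta\chi>0$ holds at both ends of at most $r$ of the pairs $\{i-1,i\}$. Each remaining pair has conditional squared error at least $1/2$. Taking $r=r_N$ gives the bound.

*Proof of (b).* Use $R$ read channels and $R$ control channels that are not read. Draw $d\in\{1,\dots,R\}$ and $\chi\in\{\pm1\}$ uniformly and independently. The prefix has two tokens. The first is the basis vector of read channel $d$. The second is a vector $b$ on the control channels, with $b_d=\chi/(2R)$ and all other entries independent and uniform on $[-1,1]$.

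Let $M$ be the $R\times R$ block of $M_\Delta$ that maps control channels to these read channels. By (1), given $d$, the value of $F_\theta$ is a function of $(Mb)_d$.

To compute the rule, take one state, all poles equal to $-1$, $b_\Delta=0$, $M=I$, and all other entries of $M_\Delta$ zero. Let $W_Ce_*=1$, and let $W_B$ equal $1$ on the $R$ read prefix channels and $0$ elsewhere. With zero skip, $F_\theta$ is a fixed positive multiple of $\exp(-\operatorname{softplus}(\chi/(2R)))$. Proposition 1 rescales and shifts this to $\chi$.

Now suppose that $\operatorname{rank}M\le r_R$. At most $r_R$ rows satisfy $|M_{dd}|>\sum_{j\ne d}|M_{dj}|$, because these rows index a strictly diagonally dominant, and hence invertible, principal submatrix.

For any other row $d$, put $\mu=\max_{j\ne d}|M_{dj}|$, with $\mu=0$ if $R=1$. The two conditional laws $P_\pm$ of $(Mb)_d$ given $\chi=\pm1$ differ by a shift of size $|M_{dd}|/R\le\mu$. If $\mu=0$, they coincide. Otherwise, one independent summand of $(Mb)_d$ is uniform on an interval of length $2\mu$. In both cases, the common part $P_+\wedge P_-$ has mass at least $1/2$. Every function $\varphi$ therefore satisfies
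$$\tfrac12\int(\varphi-1)^2dP_++\tfrac12\int(\varphi+1)^2dP_-\ge\int(\varphi^2+1)\,d(P_+\wedge P_-)\ge\tfrac12 .$$
Averaging over $d$ completes the proof. □

## A.3 Geometry of the Tasks

For $m\ge100$ we have $m/4\le k^2\le m/2$. Given $\bar\zeta\in[1/2,1]$, define
$$q_1=\sqrt{\frac{m-k^2}{m-1}}\in\Big[\tfrac1{\sqrt2},1\Big],\qquad q_0=\frac{\bar\zeta k}{q_1\sqrt m}\in\big[\tfrac14,1\big],\qquad q=(q_0,-q_1\hat z),$$
$$G=\operatorname{diag}\big(1+q_0^2,\ (1+q_1^2/m)I_m\big),\qquad v=\frac{1+q_0^2}{q_0}\,G^{-1}q=:(1,-\ell\hat z).$$
This defines $\ell$, and $0<\ell\le q_0+1/q_0\le5$. Put $\kappa=1-q^\top G^{-1}q$. None of $G$, $\ell$, and $\kappa$ depends on $z$.

**Lemma 1** (Rank-one structure). *The second-moment matrix of $(\chi,\sigma)$ is $\Sigma=G-qq^\top$. For each $\varepsilon\in(0,1/2]$ there is a choice of $\bar\zeta$, independent of $z$, such that*
$$\|v\|_\Sigma=\varepsilon,\qquad\varepsilon^2/52\le\kappa<1,\qquad\Pr(\zeta=-1)\le\varepsilon^2.$$
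*For this choice, if $w=\mu v+w^\perp$ with $v^\top Gw^\perp=0$, then*
$$\|w\|_\Sigma^2=\|w^\perp\|_G^2+\varepsilon^2\mu^2,\qquad\|w\|_G^2=\|w^\perp\|_G^2+\kappa^{-1}\varepsilon^2\mu^2. \tag{8}$$

*Proof.* The signs $z_i\xi_i$ are exchangeable and sum to $k$. Hence
$$\mathbb E\xi=\frac kmz,\qquad\mathbb E\xi\xi^\top=(1+q_1^2/m)I-q_1^2\hat z\hat z^\top.$$
Since $\chi\sigma=\zeta\xi$ and $\sigma\sigma^\top=\xi\xi^\top$, we obtain $\Sigma=G-qq^\top$. It follows that $\Sigma v=\kappa Gv$ and $\det\Sigma=\kappa\det G$.

The quantity $\|v\|_\Sigma^2=\kappa\|v\|_G^2$ is continuous in $\bar\zeta$ and independent of $z$. At $\bar\zeta=1$ we have $\chi=\langle z,\sigma\rangle/k$, so $\Sigma$ is singular and $\kappa=0$. For every $\bar\zeta$,
$$\|v\|_\Sigma^2=\mathbb E\big(1-\ell k\zeta/\sqrt m\big)^2\ge1-\bar\zeta^2.$$
The right side equals $3/4$ at $\bar\zeta=1/2$. By continuity, some $\bar\zeta$ gives $\|v\|_\Sigma=\varepsilon$, which is (6). The same inequality gives $(1-\bar\zeta)/2\le\varepsilon^2$.

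The bounds on $\kappa$ follow from $1\le\|v\|_G^2\le52$. Finally, $q$ is parallel to $Gv$, so $q^\top w^\perp=0$. This gives (8). □

Define
$$w_\theta=(\mathbb E[F_\theta\chi],u_\theta),\qquad V(\theta)=\big\|F_\theta-\mathbb E[F_\theta\chi]\,\chi\big\|_{L^2}^2,\qquad\tau(\alpha)=(0,s)+\alpha v.$$
Neither $w_\theta$ nor $V$ depends on the sampled task. The label is $Y=\langle\tau(\alpha),(\chi,\sigma)\rangle$. The residual that defines $V$ is orthogonal to $\chi$. It is also orthogonal to each $\sigma_i=\chi\zeta\xi_i$, because $(\zeta,\xi)$ is independent of $\pi$. Therefore
$$\operatorname{err}(\theta)^2=V(\theta)+\|w_\theta-\tau(\alpha)\|_\Sigma^2. \tag{9}$$
This identity is valid for every real amplitude $\alpha$.

## A.4 The Reference Problem

Fix the seed. For $p\in\mathbb R^{m+1}$, let $T(p)$ be the least minimizer, when one exists, of
$$\Omega(\theta)+V(\theta)+\|w_\theta-p\|_G^2. \tag{10}$$
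The map $T$ does not depend on $(z,s,\alpha)$.

**Lemma 2** (Reference representation). *Fix $z$ and $s$. To each $\alpha$ for which the checkpoint $\theta_\alpha$ exists, one can assign $\beta(\alpha)\in\mathbb R$ such that*

1. *$\theta_\alpha=T(\tau(\beta(\alpha)))$;*
2. *$\operatorname{err}(\theta_\alpha)\ge\varepsilon|\beta(\alpha)-\alpha|$;*
3. *$|\beta(\alpha)-\beta(\alpha')|\ge\kappa|\alpha-\alpha'|$.*

*Proof.* Decompose $w_\theta-(0,s)=\mu(\theta)v+w_\theta^\perp$ as in Lemma 1, and put $\Psi(\theta)=\Omega(\theta)+V(\theta)+\|w_\theta^\perp\|_G^2$. By (8) and (9), the training objective is
$$J_\alpha(\theta)=\Psi(\theta)+\varepsilon^2(\mu(\theta)-\alpha)^2.$$
The reference objective at $p=\tau(\beta)$ is $\Psi(\theta)+\kappa^{-1}\varepsilon^2(\mu(\theta)-\beta)^2$.

Write $\mu_\alpha=\mu(\theta_\alpha)$ and set
$$\beta(\alpha)=\kappa\alpha+(1-\kappa)\mu_\alpha.$$
Expanding the squares shows that, up to a constant independent of $\theta$, the reference objective at $\tau(\beta(\alpha))$ equals
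$$J_\alpha(\theta)+\frac{1-\kappa}{\kappa}\,\varepsilon^2(\mu(\theta)-\mu_\alpha)^2.$$
Both terms are minimized at $\theta_\alpha$. The reference minimizers thus form a subset of the training minimizers, and this subset contains $\theta_\alpha$. Its least element is $\theta_\alpha$, which proves the first claim.

For the second claim, (8) and (9) give
$$\operatorname{err}(\theta_\alpha)\ge\varepsilon|\mu_\alpha-\alpha|\ge\varepsilon|\beta(\alpha)-\alpha|.$$

For the third, add the inequalities $J_\alpha(\theta_\alpha)\le J_\alpha(\theta_{\alpha'})$ and $J_{\alpha'}(\theta_{\alpha'})\le J_{\alpha'}(\theta_\alpha)$. The values of $\Psi$ are finite and cancel, leaving $(\alpha-\alpha')(\mu_\alpha-\mu_{\alpha'})\ge0$. Thus $\mu_\alpha$ is nondecreasing in $\alpha$, and the claim follows from the definition of $\beta$. □

## A.5 Information in the Calibration Inputs

Call $d\in\mathbb R^m$ **aligned** if $|\langle d,\hat z\rangle|>\eta\|d\|$. Given $z$, let $\xi^1,\dots,\xi^n$ be independent copies of $\xi$, and define
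$$Z=\{z'\in\{\pm1\}^m:\langle z',\xi^i\rangle=k\text{ for all }i\le n\}.$$

We first record some counting estimates. Let $S_j$ be a sum of $j$ independent uniform signs, and put $p_m=\Pr(S_m=k)$. We use the standard bound $\max_i\Pr(S_j=i)\le j^{-1/2}$ and the de Moivre–Laplace estimate
$$\Pr(S_j=k)=(1+o(1))\sqrt{2/(\pi j)}\;e^{-k^2/(2j)}, \tag{11}$$
which is uniform over $m/2\le j\le m$ with $j\equiv k\pmod2$. In particular, $p_m=\Theta(m^{-1/2})$.

A vector at Hamming distance $j$ from $z$ belongs to $Z$ with probability $\phi_j^n$, where
$$\phi_j=\frac{\Pr(S_j=0)\Pr(S_{m-j}=k)}{p_m},\qquad\phi_j=O\big(\min\{j,m-j\}^{-1/2}\big)\quad(0<j<m). \tag{12}$$
Call the vector *extreme* if $\min\{j,m-j\}<m/\log^2m$. The number of extreme vectors is
$$\exp\big(O(m\log\log m/\log^2m)\big)=e^{o(m/\log m)}. \tag{13}$$
Every other vector has $\phi_j=O(p_m\log m)$. For $n=O(m/\log m)$, it therefore satisfies
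$$\phi_j^n\le p_m^n\,e^{o(m)}. \tag{14}$$

**Lemma 3** (No alignment below the threshold). *Let $c_0=\eta^4/50$, let $m$ be sufficiently large in terms of $\gamma$, and let $n\le(1-\gamma)n_*$. Any vector computed from $\xi^1,\dots,\xi^n$ and independent randomness is aligned with probability at most $e^{-c_0m}$.*

*Proof.* Given the observations, $z$ is uniform on $Z$. Put $\bar Z=2^mp_m^n$, so that $\bar Z\ge2^{\gamma m-o(m)}$. The law of the observations has density $|Z|/\bar Z$ with respect to the uniform law on $(\{\pm1\}^m)^n$. With $c_1=\eta^4/20$, this implies
$$\Pr\big(|Z|<e^{-c_1m}\bar Z\big)\le e^{-c_1m}.$$

Let $Z^+=\{z'\in Z:\langle z,z'\rangle\ge\eta^2m/2\}$. By Hoeffding's inequality, at most $2^me^{-\eta^4m/8}$ sign vectors have this much overlap with $z$. Equations (13) and (14) give
$$\mathbb E|Z^+|\le e^{o(m)}\big(1+\bar Ze^{-\eta^4m/8}\big)\le\bar Ze^{-\eta^4m/8+o(m)},$$
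where the second step uses $\gamma\ln2>\eta^4/8$. Let $z'$ be a second, conditionally independent, uniform draw from $Z$. For large $m$,
$$\Pr(z'\in Z^+)=\mathbb E\frac{|Z^+|}{|Z|}\le e^{-c_1m}+e^{c_1m}\frac{\mathbb E|Z^+|}{\bar Z}\le2e^{-c_1m}. \tag{15}$$

Now let $d$ be the computed vector. Condition on the observations and the independent randomness, and let $P$ be the conditional probability that $\langle d,\hat z\rangle>\eta\|d\|$. Given that both $z$ and $z'$ satisfy this inequality, $\hat z$ and $\hat z'$ are independent and have a common mean of norm at least $\eta$. Their inner product then has mean at least $\eta^2$ and is at most $1$. It is therefore at least $\eta^2/2$ with probability at least $\eta^2/2$.

By (15), $(\mathbb EP)^2\le\mathbb EP^2\le4\eta^{-2}e^{-c_1m}$. The same argument applies to $-d$. The alignment probability is thus at most $4\eta^{-1}e^{-c_1m/2}$, which is at most $e^{-c_0m}$ for large $m$. □

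## A.6 Proof of Theorem 1

*Proof.* Set $H=200/c_0$. For $\beta\in[0,2]$, write $\tau(\beta)=(\beta,\bar\tau_\beta)$, where $\bar\tau_\beta=s-\beta\ell\hat z$. Define
$$d_\beta=u_{\operatorname{Red}(T(\beta,\bar\tau_\beta),X)}-\bar\tau_\beta,$$
and put $d_\beta=0$ when $T$ is undefined. Let $\mathcal B$ be the event that a checkpoint exists and (7) fails.

**Step 1: On $\mathcal B$, we have $\beta(\alpha)\in[0,2]$ and $d_{\beta(\alpha)}$ is aligned.** Write $\beta=\beta(\alpha)$. Lemma 2 gives $|\beta-\alpha|<1-\gamma$. Since $\alpha\in[1-\eta,1]$, we obtain $0<\beta<2$. The same lemma gives $\theta^\star=T(\tau(\beta))$, so
$$w_{\widehat\theta}-\tau(\beta)=(\delta_0,d_\beta),\qquad\delta_0:=\mathbb E[F_{\widehat\theta}\chi]-\beta.$$

Suppose that $d_\beta$ is not aligned. Using $\Sigma=G-qq^\top$ and $q_0,q_1\le1$, we get
$$\begin{aligned}
\|(\delta_0,d_\beta)\|_\Sigma^2
&=\delta_0^2+2q_0q_1\delta_0\langle\hat z,d_\beta\rangle+(1+q_1^2/m)\|d_\beta\|^2-q_1^2\langle\hat z,d_\beta\rangle^2\\
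&\ge(1-\eta)\delta_0^2+(1-\eta-\eta^2)\|d_\beta\|^2\\
&\ge(1-\eta)\delta_0^2.
\end{aligned}$$
By (9), the squared error of $\widehat\theta$ against the label with amplitude $\beta$ is at least
$$(1-\eta)\big(V(\widehat\theta)+\delta_0^2\big)=(1-\eta)\|F_{\widehat\theta}-\beta\chi\|_{L^2}^2\ge(1-\eta)\beta^2g^2.$$
The last inequality uses (4) and the closure under scaling in Proposition 1.

The labels with amplitudes $\alpha$ and $\beta$ differ in $L^2$ by $\varepsilon|\alpha-\beta|\le\varepsilon\le\eta g$. Hence $\operatorname{err}(\widehat\theta)/g\ge(1-\eta)\beta-\eta$. Combining this with Lemma 2 yields
$$\frac{\operatorname{err}(\theta^\star)}\varepsilon+\frac{\operatorname{err}(\widehat\theta)}g\ge|\alpha-\beta|+(1-\eta)\beta-\eta\ge(1-\eta)\alpha-\eta\ge1-3\eta=1-\gamma.$$
This contradicts $\mathcal B$.

**Step 2: For each fixed $\beta\in[0,2]$, alignment is unlikely.** The vector $d_\beta$ is a function of $\bar\tau_\beta$, $X$, and the seed. By (5), $X$ can be generated from $\xi^1,\dots,\xi^n$ and independent randomness. Given $z$, $X$, and the seed, the law of $\bar\tau_\beta$ is $\mathcal N(-\beta\ell\hat z,HI/m)$.

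Let $\mathbb Q$ be the joint law in which $\bar\tau_\beta$ is instead an independent $\mathcal N(0,HI/m)$ vector. Under $\mathbb Q$, Lemma 3 bounds the alignment probability by $e^{-c_0m}$. The likelihood ratio of the true law to $\mathbb Q$ has second moment
$$\exp(\beta^2\ell^2m/H)\le e^{100m/H}=e^{c_0m/2}$$
under $\mathbb Q$. By Cauchy–Schwarz,
$$\Pr(d_\beta\text{ is aligned})\le e^{-c_0m/4}. \tag{16}$$

**Step 3: Integrate over the amplitude.** Condition on $z$, $s$, $X$, and the seed. These are jointly independent of $\alpha$, because the inputs do not depend on $\alpha$. They determine the set
$$E=\{\beta\in[0,2]:d_\beta\text{ is aligned}\}.$$
By Step 1, $\mathcal B$ implies $\beta(\alpha)\in E$. By Lemma 2, the map $\alpha\mapsto\beta(\alpha)$ has a $\kappa^{-1}$-Lipschitz inverse on its range. The set of such $\alpha$ therefore has outer Lebesgue measure at most $|E|/\kappa$.

The density of $\alpha$ is at most $1/\eta$. Fubini's theorem, (16), and Lemma 1 now give
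$$\Pr(\mathcal B)\le\frac{\mathbb E|E|}{\eta\kappa}\le\frac{2e^{-c_0m/4}}{\eta\kappa}\le\frac{104}{\eta\varepsilon^2}\,e^{-c_0m/4}.$$
For $c=c_0/5$ and $m_0$ sufficiently large in terms of $\gamma$, this is at most $\varepsilon^{-2}e^{-cm}$. □

## A.7 Proof of Theorem 2

*Proof of (a).* The construction in Proposition 1 gives, for each $u\in\mathbb R^m$, a full layer $\theta(u)$ with pair $((1-a)\chi,u)$. Let $\Omega$ be zero on these layers and infinite elsewhere. Since $\Sigma\succ0$, the minimizer is unique. Comparing it with $u=s-(1-a)\ell\hat z$ gives
$$\operatorname{err}(\theta^\star)\le\varepsilon|\alpha-(1-a)|\le\varepsilon\max\{a,\eta\}.$$

Fix $\theta_0\in\Theta_{r_N,r_R}$ with $\|F_{\theta_0}-\chi\|_{L^2}\le(1+\eta)g$. Let the reduction map return a layer with pair $((1-a)F_{\theta_0},u_{\theta^\star})$. By the triangle inequality,
$$\operatorname{err}(\widehat\theta)\le\varepsilon+(1-a)(1+\eta)g\le(1-a+2\eta)g.$$

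*Proof of (b).* Use only the first $n=\lceil(1+\gamma)n_*\rceil$ inputs. Each reveals $\chi\sigma=\zeta\xi$. By Lemma 1, all the signs $\zeta$ equal $1$ with probability at least $1-n\varepsilon^2=1-o(1)$. On this event, the reduction map can compute $Z$.

We show that $Z=\{z\}$ with probability $1-o(1)$. By (14), the expected number of non-extreme vectors in $Z$ is at most
$$2^mp_m^ne^{o(m)}\le2^{-\gamma m+o(m)}.$$
An extreme vector other than $z$ falls into one of two cases:

- If $1\le j<m/\log^2m$, then $\phi_j=0$ for odd $j$. For even $j$, (11) and $\Pr(S_j=0)\le1/2$ give $\phi_j\le1/2+o(1)$.
- If $m-j<m/\log^2m$, then $\phi_j=0$ unless $m-j\ge k$. In that case, (12) gives $\phi_j=O(k^{-1/2})$.

Thus $\phi_j\le2/3$ for large $m$. By (13), the expected number of these vectors in $Z$ is at most $e^{o(m/\log m)}(2/3)^n=o(1)$.

Every unpenalized minimizer has zero error, so (9) and $\Sigma\succ0$ give $w_{\theta^\star}=(\alpha,s-\alpha\ell\hat z)$. Knowing $z$, the reduction map recovers $s$. It returns the layer in $\Theta_{1,0}$ with pair $(0,s)$, whose error is $\alpha\varepsilon\le\varepsilon$. □

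## A.8 Proof of Corollary 1

*Proof.* Part (a) is a union bound.

For part (b), put $\delta'=\min\{\delta/5,1\}$ and partition $\mathbb R^{m+1}$ into congruent cubes of $G$-diameter at most $\delta'$. For each cube, consider the layers of finite penalty whose vector $w_\theta$ lies in it. If there are any, choose a representative whose value of $\Omega+V$ is within $\delta'$ of the infimum among them.

Let $\Omega'$ equal $\Omega$ on the representatives and $+\infty$ elsewhere. Since $\Omega+V$ is bounded below and $\Sigma\succ0$, the resulting training and reference objectives have finite sublevel sets. With ties broken by an enumeration, their least minimizers exist and are measurable. Theorem 1 therefore applies to $\Omega'$.

Take any $\theta$ within $\delta'$ of the infimum of the original objective. If $\operatorname{err}(\theta)\ge\varepsilon$, then $\theta$ already satisfies (7). Otherwise $\|w_\theta-\tau(\alpha)\|_\Sigma\le1$. Since $\Sigma\preceq G$, replacing $\theta$ by its representative increases the objective by at most
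$$\delta'+2\delta'+\delta'^2\le4\delta'.$$
The checkpoint for $\Omega'$ is then within $5\delta'\le\delta$ of the original infimum. It satisfies (7) outside the exceptional event of Theorem 1. □
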